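# Convergence of Kernel Analog Forecasts Uniformly over All Lead Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel analog forecasting (KAF) is known to converge to the conditional expectation of a future observable, uniformly for lead times in a bounded set. This paper removes the bound on the lead time without assuming any rate of mixing. If the zero-entropy factor of the dynamics has discrete spectrum, the sample error vanishes almost surely and uniformly over all lead times, once the zero padding of the data is accounted for. The error from spectral truncation is also uniform for almost every observation whose number of coordinates is below the dimension of the invariant measure. Above that dimension, it is uniform only for almost periodic responses. For a rescaled forecast, we characterize the systems for which the sample error is uniformly small in probability, and the mixing systems for which this holds almost surely down to a sharp logarithmic number of analogs. The results apply to the partially observed Lorenz 63 system.

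## 1. Introduction

Analog methods predict a time series by finding states in a historical record that resemble the present one [1]. Kernel analog forecasting [2] replaces individual analogs by a regression on the leading eigenfunctions of a kernel integral operator. One record and one set of eigenfunctions serve all lead times, so the method produces a whole forecast curve, running from initial-value prediction to climatology.

The basic consistency result is due to Alexander and Giannakis [3, Theorem 14], and later work on KAF relies on it [4]. It states that the forecast built from $n$ samples and $\ell$ eigenfunctions converges to the conditional expectation as first $n\to\infty$ and then $\ell\to\infty$, uniformly for lead times in compact sets. The long-lead part of the curve is not covered. Section 3.3 of [3] notes that the convergence might be nonuniform, and for that reason leaves the approach of the empirical forecast to climatology unproved.

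Other guarantees for kernel methods trained on one trajectory concern a fixed lag [5–7]. Inzerilli et al. [8] obtain bounds that are uniform in time for forecasts of distributions. These require the powers of the Koopman operator to decay in norm on mean-zero functions, which is impossible for deterministic measure-preserving dynamics. The closest precedent for our treatment of the sample error is the theorem of Hannan [9] that the sample autocovariances of a purely nondeterministic process converge uniformly in the lag. For Lipschitz observables of Young towers with exponential tails, such uniformity also follows from concentration inequalities [10]. Neither result addresses the limit $\ell\to\infty$.

Our main contribution is to make both limits uniform over all lead times, and to identify what can prevent this. The limit in $n$ is governed by entropy. It is uniform whenever the Pinsker factor has discrete spectrum, while neither ergodicity nor mixing suffices. The limit in $\ell$ is governed by dimension. For a typical observation with $m$ coordinates, it is uniform when $m$ is below the dimension of the invariant measure. The proof combines the Fourier approach to Marstrand's projection theorem [11, 12] with a martingale form of the level-one inequality [13], and this combination takes the place of a mixing rate. An embedding theorem of Barański, Gutman and Śpiewak [14] shows that the threshold is sharp.

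Section 2 sets up the method, and Section 3 proves the main result, Theorem 11. Section 4 gives necessary and sufficient conditions for a rescaled forecast. Section 5 treats linear and delay-coordinate observations. Section 6 contains two counterexamples and the Lorenz 63 (L63) system, and Section 7 concludes. Two proofs are deferred to Appendix A.

## 2. Kernel analog forecasting

### 2.1. Mathematical background

*Dynamical system.* Let $T$ be a continuous map of a compact metric space $\Omega$, preserving an ergodic Borel probability measure $\mu$. As in [3], the Koopman operator $Uv=v\circ T$ is assumed unitary on $L^2(\mu)$. Usually $T=\Phi^{\Delta t}$ for a flow $\Phi^t$, and the integer $q\ge0$ represents the lead time $q\,\Delta t$.

We write $\omega_j=T^{j-1}\omega_1$, $\mu_n=n^{-1}\sum_{j=1}^n\delta_{\omega_j}$, and $\mu(v)=\int v\,d\mu$. Probabilities refer to an initial state $\omega_1$ with law $\mu$. Norms without a subscript are $L^2$ norms, and inner products are conjugate-linear in the first argument.

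*Conditional expectation.* The covariate $X:\Omega\to\mathcal X$, with values in a metric space, and the response $Y:\Omega\to\mathbb C$ are continuous. The data are $x_j=X(\omega_j)$ and $y_j=Y(\omega_j)$ for $j\le n$. Let $\mu_X$ and $\mu_{X,n}$ be the images of $\mu$ and $\mu_n$ under $X$. The regression function $Z_q\in L^2(\mu_X)$ is defined by
$$Z_q\circ X=\mathbb E[U^qY\mid X].$$

*Spectrum and entropy.* We use the following standard facts [15]. Let $H_p$ be the closed span of the eigenfunctions of $U$. The orbit $\{U^qv\}_{q\ge0}$ is precompact iff $v\in H_p$. If $v\perp H_p$, then $|\langle v,U^qv\rangle|\to0$ in the Cesàro sense.

The Pinsker $\sigma$-algebra $\mathcal P$ consists of the sets $A$ for which the partition $\{A,A^c\}$ has zero entropy under $T$. If $\mathcal P$ is trivial, $T$ is called a K-system, and it is then mixing. For a finite partition $\mathcal Q$, let $\mathcal F_i(\mathcal Q)$ be the $\sigma$-algebra generated by $T^{-j}\mathcal Q$, $j\ge i$. The Rokhlin–Sinai theorem gives $\bigcap_i\mathcal F_i(\mathcal Q)\subseteq\mathcal P$ modulo null sets.

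**Definition 1 (condition (P)).** The system satisfies (P) if every $\mathcal P$-measurable element of $L^2(\mu)$ lies in $H_p$.

Condition (P) holds for K-systems, for ergodic rotations, and for products of the two. It therefore holds for every ergodic SRB measure of a $C^2$ diffeomorphism with nonzero Lyapunov exponents, since such a system is Bernoulli up to a finite rotation [16].

**Definition 2 (innovation).** A bounded real function $g$ is an innovation if, for some finite partition $\mathcal Q$ and some $i\ge0$, it is $\mathcal F_i(\mathcal Q)$-measurable and $\mathbb E[g\mid\mathcal F_{i+1}(\mathcal Q)]=0$.

For an innovation $g$, the functions $U^qg$ are martingale differences when read in order of decreasing $q$. Azuma's inequality [17] thus gives, for every finite real sequence $(c_q)$,
$$\mu\Big\{\Big|\sum_qc_qU^qg\Big|>t\Big\}\le2\exp\Big(-\frac{t^2}{2\|g\|_\infty^2\sum_qc_q^2}\Big).\tag{1}$$

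**Lemma 3.**

(i) *Let $u\in L^2(\mu)$ be real with $\mathbb E[u\mid\mathcal P]=0$, and let $\varepsilon>0$. Every finite partition has a finite refinement $\mathcal Q$ for which there are innovations $g_0,\dots,g_{K-1}$, with $g_i$ associated with $(\mathcal Q,i)$, such that $\|u-\sum_ig_i\|<\varepsilon$.*

(ii) *For every innovation $g$ and every $\beta\in(0,1)$, there is a constant $C$ such that, for all complex measurable $w$ with $|w|\le1$,*
$$\sum_{q\ge0}|\mu(w\,U^qg)|^2\le C\,\|w\|_{L^1}^{1+\beta}.\tag{2}$$

*Proof.* (i) Choose the refinement $\mathcal Q$ and a real $\mathcal Q$-measurable $u'$ with $\|u-u'\|<\varepsilon/2$. Put $g_i=\mathbb E[u'\mid\mathcal F_i]-\mathbb E[u'\mid\mathcal F_{i+1}]$, so that $u'-\sum_{i<K}g_i=\mathbb E[u'\mid\mathcal F_K]$. By reverse martingale convergence, the norm of this remainder tends to a limit that is at most
$$\|\mathbb E[u'\mid\mathcal P]\|=\|\mathbb E[u'-u\mid\mathcal P]\|<\varepsilon/2.$$

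(ii) Let $p=2/(1+\beta)$, with conjugate exponent $p'<\infty$. Integrating (1) gives $\|\sum c_qU^qg\|_{L^{p'}}\le C(\sum|c_q|^2)^{1/2}$, and this extends to complex $c_q$ by taking real and imaginary parts. By duality, the left side of (2) is at most $C\|w\|_{L^p}^2\le C\|w\|_{L^1}^{2/p}$. ∎

### 2.2. Target functions

Let $\mathcal U\supseteq X(\Omega)$ be compact. Following [3], let $k$ and $k_n$ be continuous Hermitian positive-definite kernels such that, almost surely, $k_n\to k$ uniformly on $\mathcal U\times\mathcal U$. The kernel $k_n$ may depend measurably on the data.

Let $G$ be the integral operator of $k$ on $L^2(\mu_X)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\phi_i$. For $\lambda_i>0$, let
$$\varphi_i=\lambda_i^{-1}\int k(\cdot,x)\phi_i(x)\,d\mu_X(x)$$
be the continuous representative of $\phi_i$. Set $p_\ell(x,x')=\sum_{i\le\ell}\varphi_i(x)\varphi_i^*(x')$. Define $G_n$, $\lambda_{i,n}$ and $p_{\ell,n}$ in the same way from $k_n$ and $\mu_{X,n}$, omitting any terms with zero eigenvalue. The ideal and empirical target functions of [3] are
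$$f_{q,\ell}(x)=\int p_\ell(x,x')Z_q(x')\,d\mu_X(x'),\qquad f_{q,\ell,n}(x)=\frac1n\sum_{j=1}^{n-q}p_{\ell,n}(x,x_j)\,y_{j+q}.\tag{3}$$

We always take $\ell$ with $\lambda_\ell>\lambda_{\ell+1}$, so that $p_\ell$ is unambiguous. If $G$ has finite rank, $\ell\to\infty$ means that $\ell$ equals the rank. We call $k$ *strictly positive* if $G$ is injective. The following variant of [3, Lemma 12] is proved in Appendix A.1.

**Lemma 4.** *Almost surely, $\eta_n:=\|p_{\ell,n}-p_\ell\|_{C(\mathcal U\times\mathcal U)}\to0$.*

The sum in (3) has only $n-q$ terms, because the shifted responses are padded with zeros. When $q$ is comparable to $n$, the forecast is therefore damped by the known factor
$$\theta_n(q)=\max(1-q/n,\,0).$$

## 3. Error analysis and convergence

We split the error into a generalization error and a sample error:
$$f_{q,\ell,n}-\theta_n(q)Z_q=\theta_n(q)(f_{q,\ell}-Z_q)+\big(f_{q,\ell,n}-\theta_n(q)f_{q,\ell}\big).$$

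### 3.1. Generalization error

**Lemma 5.** *If $k$ is strictly positive, then $\sup_q\|f_{q,\ell}-Z_q\|\to0$ as $\ell\to\infty$ iff $\{Z_q\}_{q\ge0}$ is precompact in $L^2(\mu_X)$.*

*Proof.* The maps $Z_q\mapsto f_{q,\ell}$ are finite-rank orthogonal projections converging strongly to the identity. They therefore converge uniformly on precompact sets. Conversely, a bounded set that is approximated arbitrarily well by finite-dimensional subspaces is precompact. ∎

If $X$ is injective on a set of full measure, then $Z_q\circ X=U^qY$, and precompactness means $Y\in H_p$. For chaotic systems, compactness must therefore come from the information lost in observing. We give two mechanisms.

*Scalar covariates.* The first is that $U^qY$ varies along flow lines at a speed that does not depend on $q$.

**Proposition 6.** *Let $T=\Phi^{\Delta t}$ for a continuous $\mu$-preserving flow. Let $X$ be real-valued and $C^1$ along orbits, with derivative $\dot X\ne0$ almost everywhere. Then $\{Z_q\}$ is precompact for every $Y$.*

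*Proof.* Let $M_\delta v=\delta^{-1}\int_0^\delta v\circ\Phi^t\,dt$, and let $Z_q^\delta$ be the regression function of the response $M_\delta^*Y$. Then
$$\sup_q\|Z_q-Z_q^\delta\|\le\|Y-M_\delta^*Y\|\to0\quad\text{as }\delta\to0.$$
It thus suffices to treat $\{Z_q^\delta\}$ for a fixed $\delta$.

By Fubini's theorem, for almost every $\omega$ the function $t\mapsto X(\Phi^t\omega)$ has nonzero derivative at almost every $t$. It therefore maps the uniform distribution on $[0,\delta]$ to an absolutely continuous one. By the Radon–Nikodym theorem on $\Omega\times\mathbb R$, there is $\kappa\in L^1(\mu\times\mathrm{Leb})$ such that $M_\delta(h\circ X)=\int h(x)\kappa(\cdot,x)\,dx$ for bounded Borel $h$. Since $M_\delta^*$ commutes with $U$,
$$Z_q^\delta(x)\,d\mu_X(x)=\Big(\int\kappa(\omega,x)\,U^qY(\omega)\,d\mu(\omega)\Big)dx.$$

An integral operator from $L^\infty(\mu)$ to $L^1(\mathbb R)$ has norm at most the $L^1$ norm of its kernel. Approximating $\kappa$ by finite sums of products shows that the operator above is compact. Hence $\{Z_q^\delta\}$ is precompact in $L^1(\mu_X)$. It is uniformly bounded, so it is also precompact in $L^2(\mu_X)$. ∎

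*Typical covariates.* The second mechanism depends on the dimension
$$\dim\mu=\operatorname*{ess\,inf}_\omega\ \liminf_{r\to0}\frac{\log\mu(B(\omega,r))}{\log r}.$$
Consider continuous covariates $X_a=X_0+F_a:\Omega\to\mathbb R^m$, where $F_a$ depends linearly on $a\in\mathbb R^M$. For $\xi\in\mathbb R^m$, define $V_\xi:\Omega\to\mathbb R^M$ by $a\cdot V_\xi=\xi\cdot F_a$.

**Definition 7 (separating family).** The family $(X_a)$ is separating if almost every point has a neighborhood $W$ and a constant $c>0$ such that
$$|V_\xi(\omega)-V_\xi(\omega')|\ge c\,|\xi|\operatorname{dist}(\omega,\omega')\qquad\text{for all }\xi\in\mathbb R^m,\ \omega,\omega'\in W.\tag{4}$$

Section 5 shows that linear perturbations and delay-coordinate maps form such families.

**Theorem 8.** *Let $(X_a)$ be separating, and let $m<\dim\mu$. For Lebesgue-almost every $a$,*
$$\lim_{q\to\infty}\big\|\mathbb E[U^qv\mid X_a]\big\|=0\qquad\text{for all }v\in L^2(\mu)\text{ with }\mathbb E[v\mid\mathcal P]=0.$$
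*If (P) holds, then for these $a$ the set $\{Z_q\}$ is precompact for every $Y$.*

*Proof.* The maps $v\mapsto\mathbb E[U^qv\mid X_a]$ are linear contractions. By Lemma 3(i) and the separability of $L^2(\mu)$, it suffices to prove the first claim for one fixed innovation $g$.

Almost every point lies in one of the sets
$$\{\omega:\mu(B(\omega,r))\le i\,r^{m+1/i}\text{ for all }r>0\},\qquad i\in\mathbb N.$$
Also, countably many of the neighborhoods in Definition 7 cover almost all of $\Omega$. We can therefore partition $\Omega$, modulo a null set, into countably many Borel sets $E$ on each of which (4) holds and
$$\mu(B(\omega,r))\le Cr^s\qquad(\omega\in E,\ r>0)\tag{5}$$
for some $s>m$. The constants may depend on $E$.

Fix $E$. Let $\sigma_{q,a}$ be the image under $X_a$ of the signed measure $1_EU^qg\,d\mu$. Its Fourier transform is
$$\hat\sigma_{q,a}(\xi)=\int_Ee^{i\xi\cdot X_0}\,e^{ia\cdot V_\xi}\,U^qg\,d\mu.$$
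Give $a$ the standard Gaussian distribution. For $V,V'\in\mathbb R^M$,
$$\mathbb E_a\,e^{ia\cdot(V-V')}=e^{-|V-V'|^2/2}=(2/\pi)^{M/2}\int_{\mathbb R^M}e^{-|V-z|^2}e^{-|V'-z|^2}\,dz.$$
Put $w_{\xi,z}=1_E\,e^{i\xi\cdot X_0}e^{-|V_\xi-z|^2}$. Expanding the square and then applying (2), we obtain, for any $\beta\in(0,1)$,
$$\mathbb E_a\sum_q|\hat\sigma_{q,a}(\xi)|^2=(2/\pi)^{M/2}\int\sum_q|\mu(w_{\xi,z}U^qg)|^2\,dz\le C\int\|w_{\xi,z}\|_{L^1}^{1+\beta}\,dz.$$

By Fubini's theorem, $\int\|w_{\xi,z}\|_{L^1}\,dz\le\pi^{M/2}$. By (4), the set $\{\omega\in E:|V_\xi(\omega)-z|<t\}$ lies in the ball of radius $2t/(c|\xi|)$ about any of its points. Hence (5) gives, uniformly in $z$,
$$\|w_{\xi,z}\|_{L^1}=\int_0^\infty2te^{-t^2}\mu\{\omega\in E:|V_\xi(\omega)-z|<t\}\,dt\le C\min(1,|\xi|^{-s}).$$
Choosing $\beta<1$ with $s\beta>m$, we conclude that
$$\mathbb E_a\sum_q\int_{\mathbb R^m}|\hat\sigma_{q,a}(\xi)|^2\,d\xi\le C\int_{\mathbb R^m}\min(1,|\xi|^{-s\beta})\,d\xi<\infty.$$

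For almost every $a$, Plancherel's theorem now shows that the measures $\sigma_{q,a}$ have densities tending to zero in $L^2(\mathbb R^m)$. They are supported in the compact set $X_a(\Omega)$, so their total variations tend to zero.

The quantity $\|\mathbb E[U^qg\mid X_a]\|_{L^1}$ is the total variation of the image of $U^qg\,d\mu$ under $X_a$. It is at most the sum over $E$ of the variations just considered, and each term is at most $\|g\|_\infty\mu(E)$. It therefore tends to zero by dominated convergence. Since $g$ is bounded, the convergence also holds in $L^2$.

For the last claim, write $Y=\mathbb E[Y\mid\mathcal P]+v$. Under (P), the first summand has a precompact orbit, and the contribution of $v$ to $Z_q$ tends to zero. ∎

### 3.2. Sample error

*Lagged sums.* For $u,v\in L^2(\mu)$, put
$$S_N(u,v;q)=\sum_{j=1}^N\big[u(\omega_j)v(\omega_{j+q})-\mu(u\,U^qv)\big],\qquad\Delta_n(u,v;q)=\frac{|S_{n-q}(u,v;q)|}{n},$$
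where $S_N=0$ for $N\le0$. With $u_i=\varphi_i^*\circ X$, formula (3) gives, for every $q$,
$$\Big\|f_{q,\ell,n}-\theta_n(q)f_{q,\ell}-\frac1n\sum_{i\le\ell}S_{n-q}(u_i,Y;q)\,\varphi_i\Big\|_{C(\mathcal U)}\le\eta_n\|Y\|_\infty.\tag{6}$$
The $\varphi_i$ are orthonormal in $L^2(\mu_X)$. Up to a term that vanishes uniformly in $q$, the sample error is therefore comparable to $\max_{i\le\ell}\Delta_n(u_i,Y;q)$.

The next lemma is in the spirit of [9]. Passing to finite partitions makes a martingale argument available even when the past observations determine the future.

**Lemma 9.** *Let $u\in L^2(\mu)$ satisfy $\mathbb E[u\mid\mathcal P]=0$, let $v$ be bounded, and let $\log Q_N=o(N)$. Then $N^{-1}\max_{q\le Q_N}|S_N(u,v;q)|\to0$ almost surely.*

*Proof.* We may take $u$ and $v$ real. Choose a simple function $v'$ with $\|v-v'\|_\infty\le\varepsilon$ and $|v'|\le\|v\|_\infty$. Apply Lemma 3(i) to $u$ and the partition generated by $v'$, and put $u'=\sum_{i<K}g_i$. For all $q$,
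$$\frac{|S_N(u,v;q)-S_N(u',v';q)|}{N}\le\varepsilon\,(\mu_N+\mu)(|u|)+\|v\|_\infty\,(\mu_N+\mu)(|u-u'|).$$
By Birkhoff's theorem, the right side has limit at most $2\varepsilon(\|u\|+\|v\|_\infty)$. It thus suffices to treat each pair $(g_i,v')$.

Birkhoff's theorem handles the finitely many lags $q<K$. For $q\ge K$, the function $U^qv'$ is $\mathcal F_{i+1}$-measurable. Hence $g_iU^qv'$ is an innovation, with a bound independent of $q$. By (1), for each $t>0$ there is $c>0$ such that
$$\mu\Big\{\max_{K\le q\le Q_N}|S_N(g_i,v';q)|>tN\Big\}\le2Q_Ne^{-cN}.$$
This is summable in $N$, and the Borel–Cantelli lemma completes the proof. ∎

Call $(u,v)$ a *uniform pair* if $\sup_q\Delta_n(u,v;q)\to0$ almost surely. The Cauchy–Schwarz inequality and Birkhoff's theorem give
$$\limsup_{n\to\infty}\sup_q\Delta_n(u,v;q)\le2\|u\|\|v\|\quad\text{almost surely.}\tag{7}$$
Consequently, the functions that form a uniform pair with a given function make up a closed subspace of $L^2(\mu)$.

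**Proposition 10.** *Let $u,v\in L^2(\mu)$.*

(i) *If $u$ or $v$ lies in $H_p$, then $(u,v)$ is a uniform pair.*

(ii) *Under (P), every pair is uniform.*

(iii) *For every ergodic system, almost surely,*
$$\lim_{L\to\infty}\limsup_{n\to\infty}\sup_{b\ge0}\frac1L\sum_{q=b}^{b+L-1}\Delta_n(u,v;q)=0.$$

*Proof.* (i) By (7), it suffices to consider eigenfunctions. Let $q<n$. If $Uv=zv$, then $S_{n-q}(u,v;q)=z^qS_{n-q}(u,v;0)$. If $Uu=zu$, then
$$S_{n-q}(u,v;q)=z^{-q}\big[S_n(u,v;0)-S_q(u,v;0)\big].$$
In both cases $|z|=1$, and Birkhoff's theorem gives $\max_{N\le n}|S_N(u,v;0)|=o(n)$.

(ii) By (i) and (7), we may assume that $\mathbb E[u\mid\mathcal P]=0$ and that $v$ is bounded. Lemma 9 with $Q_N=N^2$ covers the lags with $n-q\ge\sqrt n$. For the other lags the sum has fewer than $\sqrt n$ terms, and it is $O(\sqrt n)$ by Birkhoff's theorem for $|u|$.

(iii) By (i), we may assume $v\perp H_p$. Put
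$$\gamma(h)=\langle v,U^hv\rangle,\qquad\rho_L^2=L^{-2}\sum_{0\le h,h'<L}|\gamma(h-h')|,$$
so that $\rho_L\to0$. In any Hilbert space, multiplying the vectors $v_q$ by suitable phases and applying the Cauchy–Schwarz inequality gives
$$\sum_q|\langle w,v_q\rangle|\le\|w\|\Big(\sum_{q,q'}|\langle v_q,v_{q'}\rangle|\Big)^{1/2}.$$

We use this twice, with $q$ ranging over $L$ consecutive integers. In $L^2(\mu)$, with $w=u^*$ and $v_q=U^qv$, it bounds the average of $|\mu(uU^qv)|$ by $\|u\|\rho_L$.

Next, work in $\mathbb C^n$ with the inner product normalized by $n$. Take $w=(u^*(\omega_j))_{j\le n}$ and $v_q=(v(\omega_{q+1}),\dots,v(\omega_n),0,\dots,0)$. For $0\le h<L$ and every $q$,
$$|\langle v_q,v_{q+h}\rangle|\le|\gamma(h)|+\frac2n\max_{N\le n}|S_N(v^*,v;h)|=|\gamma(h)|+o(1).$$
So the average of $|\langle w,v_q\rangle|$ is at most $\|u\|\rho_L+o(1)$, uniformly in $b$. The limit superior in (iii) is therefore at most $2\|u\|\rho_L$. ∎

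The results of this section combine into our main theorem. Write
$$D_{\ell,n}(q)=\|f_{q,\ell,n}-\theta_n(q)f_{q,\ell}\|_{C(\mathcal U)}.$$

**Theorem 11.** *Under the assumptions of Section 2, the following hold almost surely.*

(i) *For every ergodic system, the sample error is small on average over every long interval of lead times:*
$$\lim_{L\to\infty}\limsup_{n\to\infty}\sup_{b\ge0}\frac1L\sum_{q=b}^{b+L-1}D_{\ell,n}(q)=0.$$

(ii) *Under (P), $\sup_{q\ge0}D_{\ell,n}(q)\to0$ as $n\to\infty$.*

(iii) *Under (P), and for strictly positive $k$,*
$$\lim_{\ell\to\infty}\lim_{n\to\infty}\ \sup_{q\ge0}\big\|f_{q,\ell,n}-\theta_n(q)Z_q\big\|_{L^2(\mu_X)}=0\tag{8}$$
*iff $\{Z_q\}$ is precompact. This is the case for every response $Y$ in each of two situations:*

- *(a) $X$ is a scalar covariate of a flow, as in Proposition 6;*
- *(b) $X$ is almost any member of a separating family with $m<\dim\mu$.*

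*If instead $X$ is injective on a set of full measure, then (8) holds iff $Y\in H_p$.*

(iv) *If $T$ is a K-system and $\mu(Y)=0$, then (ii) and (iii) also hold with $\theta_n$ replaced by $1$.*

*Proof.* Parts (i) and (ii) follow from (6), Lemma 4 and Proposition 10. We have $\theta_n\le1$, and $\theta_n(q)\to1$ for each $q$. By (ii), the inner limit in (8) therefore equals $\sup_q\|f_{q,\ell}-Z_q\|$. Part (iii) now follows from Section 3.1.

In (iv), mixing gives $\|f_{q,\ell}\|_{C(\mathcal U)}\to0$ as $q\to\infty$. Hence $\sup_q(1-\theta_n(q))\|f_{q,\ell}\|_{C(\mathcal U)}\to0$. This removes $\theta_n$ from (ii), and (iii) follows as before. ∎

*Remark (unknown mean).* For $\mu(Y)\ne0$, apply KAF to the anomalies $y_j-\mu_n(Y)$ and add $\mu_n(Y)$ to the output. The weights in (3) are bounded and $\mu_n(Y)\to\mu(Y)$. For K-systems, (iv) therefore shows that this forecast satisfies (iii) with $\theta_n=1$.

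*Remark (a single limit).* When (8) holds, choose increasing $n_\ell$ such that, outside a set of probability $2^{-\ell}$, the error is within $1/\ell$ of its limit for all $n\ge n_\ell$. By the Borel–Cantelli lemma, the error tends to zero almost surely along $\ell_n=\max\{\ell:n_\ell\le n\}$. This schedule depends on the system. For general ergodic data, no universally consistent regression procedure exists [18].

*Remark (initial states).* The theorem extends to any orbit asymptotic to one on which it holds, provided $k_n\to k$ along that orbit. Indeed, uniform continuity of $u_i$ and $Y$ changes $\Delta_n$ by $o(1)$, uniformly in $q$.

It cannot hold on the whole basin of $\mu$, as the fixed-lead theorem does. For the fair-coin shift, let $B_i$ be prefixes of a normal sequence with rapidly growing lengths. The sequence $B_1B_1B_2B_2\cdots$ is normal, but has large sample correlations at the lags $|B_i|$.

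### 3.3. Mixing and loss of predictability

For mixing systems, [3] shows that $Z_q\to\mu(Y)$ weakly. We can now describe the empirical forecast at long leads, and give conditions under which the weak convergence is strong.

**Corollary 12.** *Let $T$ be a K-system.*

(i) *Suppose the span of $\phi_1,\dots,\phi_\ell$ contains the constants. Almost surely, $\|f_{q_n,\ell,n}-\mu(Y)\|\to0$ for all sequences $q_n\to\infty$ with $q_n=o(n)$.*

(ii) *In situations (a) and (b) of Theorem 11, $\|Z_q-\mu(Y)\|\to0$. The least mean square error of any forecast based on $X$ thus tends to the variance of $Y$.*

*Proof.* Weak convergence of $Z_q$ gives $f_{q,\ell}\to\mu(Y)$ in norm, so (i) follows from Theorem 11(ii). For (ii), a precompact weakly convergent sequence converges in norm. ∎

## 4. Extensions

At lead time $q<n$, the record contains $N=n-q$ analogs. To remove the damping, we average over these only, and shift their responses to have the mean of the full record:
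$$\hat f_{q,\ell,n}(x)=\frac1N\sum_{j=1}^Np_{\ell,n}(x,x_j)\big(y_{j+q}-\bar y+\mu_n(Y)\big),\qquad\bar y=\frac1N\sum_{j=1}^Ny_{j+q}.$$

Put $u_i^\circ=u_i-\mu(u_i)$. If $p_{\ell,n}$ is replaced by $p_\ell$, the coefficient of $\varphi_i$ in $\hat f_{q,\ell,n}-f_{q,\ell}$ is
$$N^{-1}S_N(u_i^\circ,Y;q)+\mu(u_i)\big(\mu_n(Y)-\mu(Y)\big)+\mu_N(u_i^\circ)\big(\mu_n(Y)-\bar y\big).$$
Since $n\ge N$, Lemma 4 and Birkhoff's theorem give
$$\lim_{N\to\infty}\sup_{q\ge0}\Big\|\hat f_{q,\ell,N+q}-f_{q,\ell}-\frac1N\sum_{i\le\ell}S_N(u_i^\circ,Y;q)\varphi_i\Big\|_{C(\mathcal U)}=0\quad\text{almost surely.}\tag{9}$$
Under (P), Proposition 10 therefore gives $\hat f_{q,\ell,n}-f_{q,\ell}\to0$ almost surely, uniformly for $q\le(1-\varepsilon)n$. Nearer the end of the record, there are exact criteria.

Let $\nu_q$ be the law of $(\omega,T^q\omega)$, and let $\mathcal J$ be the weak closure of $\{\nu_q\}_{q\ge0}$. The system has the *ELF property* [19] if every measure in $\mathcal J$ is ergodic for $T\times T$. Every mixing system has this property, since then $\mathcal J=\{\nu_q\}\cup\{\mu\times\mu\}$. Below, a statement holds *universally* if it holds for all $X$, $Y$, kernels and $\ell$ as in Section 2.

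**Theorem 13.**

(i) *An ergodic system has the ELF property iff, universally and for every $\varepsilon>0$,*
$$\lim_{N\to\infty}\sup_{q\ge0}\mu\big\{\|\hat f_{q,\ell,N+q}-f_{q,\ell}\|_{C(\mathcal U)}>\varepsilon\big\}=0.\tag{10}$$

(ii) *A mixing system is a K-system iff, universally and for every sequence $N_n$ with $N_n/\log n\to\infty$,*
$$\lim_{n\to\infty}\ \max_{0\le q\le n-N_n}\|\hat f_{q,\ell,n}-f_{q,\ell}\|_{C(\mathcal U)}=0\quad\text{almost surely.}\tag{11}$$

(iii) *If the system is mixing and $\mu$ is not a point mass, there is no constant $C>0$ for which (11) holds universally with $N_n=C\log n$.*

*Proof.* See Appendix A.2. ∎

When $k$ is strictly positive and $\{Z_q\}$ is precompact, Lemma 5 turns (10) and (11) into uniform convergence to $Z_q$ in $L^2(\mu_X)$, on letting $\ell\to\infty$. In particular, every mixing flow with a covariate as in Proposition 6 is forecast consistently in probability, uniformly over all lead times.

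## 5. Choice of covariate

In this section, $\Omega\subset\mathbb R^d$ and $T$ is a bi-Lipschitz homeomorphism of $\Omega$. The lower pointwise dimension is then invariant, and hence constant almost everywhere. It follows that $\dim\mu$ is the least Hausdorff dimension of a Borel set of full measure [20, Chapter 10].

*Linear measurements.* Let $X_a(\omega)=X_0(\omega)+a\omega$, with $X_0$ Lipschitz and $a\in\mathbb R^{m\times d}$. Then $V_\xi(\omega)=\xi\omega^{\mathsf T}$, and (4) holds everywhere with $c=1$.

*Delay-coordinate maps.* Let $h:\Omega\to\mathbb R$ be Lipschitz. Let $P_a$ range over the polynomials of degree at most $2m-1$, with coefficient vector $a$, and put
$$X_a(\omega)=\big((h+P_a)(T^{-j}\omega)\big)_{j=0}^{m-1}.$$
This family is separating whenever $\mu$ has no atoms. Indeed, by ergodicity, almost every $\omega_0$ then has distinct iterates $z_j=T^{-j}\omega_0$. For a unit vector $b$, the polynomial
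$$P_{i,b}(z)=b\cdot(z-z_i)\prod_{0\le j<m,\ j\ne i}\frac{|z-z_j|^2}{|z_i-z_j|^2}$$
has gradient $b$ at $z_i$ and gradient zero at the other $z_j$. Its coefficients are bounded uniformly in $i$ and $b$. On small balls about the $z_j$, its gradient is within $\varepsilon$ of these values.

Let $\Lambda$ be a common bi-Lipschitz constant of the $T^{-j}$, $j<m$. Given $\xi$ and distinct $\omega,\omega'$ near $\omega_0$, choose $i$ to maximize $|\xi_i|$, and let $b$ point along $\xi_i(T^{-i}\omega-T^{-i}\omega')$. For $P_a=P_{i,b}$,
$$a\cdot\big(V_\xi(\omega)-V_\xi(\omega')\big)\ge|\xi_i|\,(\Lambda^{-1}-m\varepsilon\Lambda)\,|\omega-\omega'|.$$
Taking $\varepsilon$ small proves (4).

For both families, if $m>\dim\mu$, then almost every $X_a$ is injective on a Borel set of full measure [14, Theorems 1.2 and 1.4, Remark 1.3]. Theorem 11 thus gives a sharp threshold.

**Corollary 14.** *Assume (P), and use a strictly positive kernel. For almost every covariate in either family:*

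- *if $m<\dim\mu$, then (8) holds for every $Y$;*
- *if $m>\dim\mu$, then (8) holds iff $Y\in H_p$.*

## 6. Applications

### 6.1. Skew rotation

Under ergodicity alone, the compact sets in [3, Theorem 14] cannot be replaced by any prescribed growing window. Let $Q_n\to\infty$, however slowly. On the two-torus with Lebesgue measure, take
$$T(s,t)=(s+\alpha,\,t+s),\qquad X=t,\qquad Y=e^{2\pi it},$$
where $\alpha$ is irrational. Use $k_n(t,t')=k(t,t')=\sum_{r\in\mathbb Z}2^{-|r|}e^{2\pi ir(t-t')}$ and $\ell=3$. One of the $u_i$ can be taken to be $Y^*$, and for $q\ge1$,
$$|S_N(Y^*,Y;q)|=\Big|\sum_{j=0}^{N-1}e^{2\pi ijq\alpha}\Big|.$$

For each $n_0$, consider the set of $\alpha$ such that $\operatorname{dist}(q\alpha,\mathbb Z)<1/(100n)$ for some $n\ge n_0$ and some $1\le q\le\min(Q_n,n/2)$. It is open and contains the rationals. By Baire's theorem, some irrational $\alpha$ lies in all these sets. For this $\alpha$, (6) gives
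$$\limsup_{n\to\infty}\max_{q\le Q_n}D_{3,n}(q)\ge0.49.$$
In particular, the average in Theorem 11(i) cannot be replaced by a supremum.

### 6.2. A mixing system with repeated blocks

Mixing cannot replace (P) in Theorem 11(ii). Take a compact model of a mixing rank-one transformation [21]. Rank one provides Rokhlin towers of heights $h_r\to\infty$, with measures tending to one, such that unions of levels approximate every measurable set.

Suppose Theorem 11(ii) held universally. Taking $X=\mathrm{Id}$ and a strictly positive kernel, (6) and (7) would make every pair in $L^2(\mu)$ uniform.

Let $u$ have mean zero and values $\pm1$. Choose $u_r$ constant on the levels of the $r$th tower, with $\mu\{u\ne u_r\}\to0$. Along a subsequence of $r$, almost surely only $o(h_r)$ of the first $5h_r$ states lie outside the tower or in $\{u\ne u_r\}$. Incomplete passes through the tower occupy fewer than $2h_r$ of these times. So there are two complete passes, starting at times $b+1$ and $b+q+1$, with $q\ge h_r$ and $b+q+h_r\le5h_r$.

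The values of $u$ on the two passes agree at all but $o(h_r)$ positions, and mixing gives $\mu(uU^qu)\to0$. Hence
$$S_{b+h_r}(u,u;q)-S_b(u,u;q)=h_r-o(h_r).$$
Both sums come from records of length between $h_r$ and $5h_r$. Uniformity of $(u,u)$ would make them $o(h_r)$, which is a contradiction.

### 6.3. Lorenz 63 system

At the classical parameters, the L63 flow has a compact attractor with an ergodic physical measure $\mu$ [22]. The flow is Bernoulli [23, Theorem 2 and Remarks 2.3–2.4]. Every sampling map $\Phi^{\Delta t}$ is therefore a K-system.

Let $X:\mathbb R^3\to\mathbb R$ be real-analytic, and suppose $\mu\{\dot X=0\}>0$. By Fubini's theorem and the analyticity of orbits, $X$ is constant along a set of orbits of positive measure. By ergodicity it is then constant almost everywhere, and $\{Z_q\}$ is trivially precompact. In every other case, Proposition 6 applies.

Theorem 11(iv) now gives the following. For every $\Delta t>0$, every real-analytic scalar covariate, every strictly positive kernel, and every continuous $Y$ of mean zero,
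$$\lim_{\ell\to\infty}\lim_{n\to\infty}\ \sup_{q\ge0}\big\|f_{q,\ell,n}\circ X-\mathbb E[U^qY\mid X]\big\|_{L^2(\mu)}=0\quad\text{almost surely.}$$
Responses with nonzero mean are covered by forecasting anomalies.

This includes observation of the first coordinate, as in the partially observed experiments of [3]. With full observations, the limit in $n$ is still uniform, but the limit in $\ell$ is not uniform for any response of positive variance.

## 7. Conclusions

Under condition (P), a single trajectory determines the whole truncated KAF forecast curve, with no rate of mixing required. For typical observations, the truncation can be removed uniformly in lead time below the dimension of the invariant measure. Above that dimension, this is possible only for almost periodic responses.

The results are qualitative and give no rates of convergence. We have not treated the borderline case $m=\dim\mu$, and we do not claim that (P) is necessary for Theorem 11(ii).

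## Appendix A. Technical results

### A.1. Proof of Lemma 4

Almost surely, $\mu_{X,n}\to\mu_X$ weakly. The spectra of $G$ and of all the $G_n$ lie in one bounded interval. For $r\ge1$,
$$\operatorname{tr}G_n^r=\int k_n(z_1,z_2)\cdots k_n(z_r,z_1)\,d\mu_{X,n}^{\otimes r}\to\operatorname{tr}G^r.$$
Thus $\sum_i\lambda_{i,n}\delta_{\lambda_{i,n}}\to\sum_i\lambda_i\delta_{\lambda_i}$ weakly. Fix $\lambda_{\ell+1}<b<b'<\lambda_\ell$. For large $n$, it follows that $G_n$ has no eigenvalue in $[b,b']$ and exactly $\ell$ eigenvalues above $b'$.

Let $\chi$ be continuous, with $\chi(\lambda)=0$ for $\lambda\le b$ and $\chi(\lambda)=\lambda^{-2}$ for $\lambda\ge b'$. Then
$$p_\ell(x,x')=\langle k(\cdot,x),\chi(G)k(\cdot,x')\rangle_{L^2(\mu_X)},$$
and the analogous formula holds for $p_{\ell,n}$ when $n$ is large. If $\chi$ is replaced by a monomial, these expressions are iterated integrals of the kernels. They converge uniformly in $(x,x')$, by uniform convergence of $k_n$, weak convergence of $\mu_{X,n}$, and equicontinuity. Approximating $\chi$ uniformly by polynomials completes the proof. ∎

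### A.2. Proof of Theorem 13

For the converse statements, we use $X=\mathrm{Id}$ and
$$k_n(\omega,\omega')=k(\omega,\omega')=\sum_r2^{-r}h_r(\omega)h_r(\omega'),$$
where $(h_r)$ is dense in the unit ball of the real continuous functions on $\Omega$. This kernel is strictly positive. The $u_i$ can then be taken to be a real continuous orthonormal basis of $L^2(\mu)$.

*Part (i).* For $F\in C(\Omega\times\Omega)$ and $\nu\in\mathcal J$, put
$$e_N(\nu)=\Big\|\frac1N\sum_{j=0}^{N-1}F\circ(T\times T)^j-\nu(F)\Big\|_{L^2(\nu)}.$$
Each $e_N$ is continuous on the compact set $\mathcal J$. Splitting a sum into blocks of length $N$ and using invariance gives
$$e_{N'}\le e_N+2\|F\|_\infty N/N'.$$
For $F=u\otimes v$, we have $e_N(\nu_q)=\|S_N(u,v;q)\|/N$.

Suppose every $\nu\in\mathcal J$ is ergodic. By the mean ergodic theorem, the open sets $\{e_N<\varepsilon\}$ cover $\mathcal J$. A finite subcover and the block inequality show that $e_N\to0$ uniformly. Together with (9) and Chebyshev's inequality, this gives (10).

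Conversely, suppose (10) holds universally. By (9) and boundedness,
$$\sup_q\|S_N(u,v;q)\|/N\to0$$
for $u=u_i^\circ$ and every continuous $v$. The same holds for $u=1$ by the mean ergodic theorem. Since $\|S_N(u,v;q)\|/N\le2\|u\|\|v\|_\infty$, it holds for all $u\in L^2(\mu)$.

By continuity of $e_N$, we obtain $e_N(\nu)\to0$ for every $\nu\in\mathcal J$ and every continuous product $F=u\otimes v$. These products span a dense subspace of $L^2(\nu)$, so $\nu$ is ergodic.

*Part (ii), for K-systems.* Given $N_n$, put $Q_N=\max\{n:N_n\le N\}$ for large $N$. Then $\log Q_N=o(N)$. If $N=n-q\ge N_n$, then $q\le Q_N$. Since $\mathcal P$ is trivial, Lemma 9 applies to each $u_i^\circ$, and (9) gives (11).

*Part (iii), and the converse in (ii).* We use the recurrence of low-entropy names, an idea from [24]. Let $T$ be mixing, with $\mu$ not a point mass, so that $\mu$ has no atoms. Take a set $A$ with $0<\mu(A)<1$, and let $h$ be the entropy of $\{A,A^c\}$ under $T$. Put $v=1_A-\mu(A)$ and $\sigma=\|v\|$. Choose a finite real combination $u$ of the $u_i^\circ$ with $\|u-v\|<\sigma/10$.

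We claim that for every $c>h$ and all large $N$, with probability at least $1/2$,
$$S_N(u,u;q)\ge\sigma^2N/4\quad\text{for some }q\ge N\text{ with }N+q\le e^{cN}.\tag{12}$$

Fix $c'\in(h,c)$. By the Shannon–McMillan and Birkhoff theorems, for large $N$ there is a set of initial states of measure at least $3/4$ on which:

- the vector $(v(\omega_j))_{j\le N}$ takes at most $e^{c'N}$ values;
- $\|v\|_{L^2(\mu_N)}\ge0.9\sigma$ and $\|u-v\|_{L^2(\mu_N)}\le0.1\sigma$.

Partition this set according to the value of the vector, and put $R=\lceil4e^{c'N}\rceil$. In a piece $B$, consider the points that do not return to $B$ within $R$ iterates of $T^N$. Their preimages under $T^{Nr}$, $0\le r\le R$, are disjoint, so they have measure at most $1/R$. Summing over the pieces, with probability at least $1/2$ the states $\omega_1$ and $T^q\omega_1$ lie in the same piece for some $N\le q\le RN$.

On this event, the vectors $(u(\omega_j))_{j\le N}$ and $(u(\omega_{j+q}))_{j\le N}$ lie within $0.1\sigma$ of one vector of norm at least $0.9\sigma$, all norms being normalized. By polarization, their inner product is at least $(0.8^2-0.1^2)\sigma^2>\sigma^2/2$. Mixing gives $\sup_{q\ge N}|\mu(uU^qu)|\to0$, and $(R+1)N\le e^{cN}$ for large $N$. This proves the claim.

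With probability at least $1/2$, the event (12) occurs for infinitely many $N$. Take $Y=u$, and take $\ell$ large enough that $u$ is a combination of $u_1^\circ,\dots,u_\ell^\circ$. Since $n=N+q$ satisfies $N\ge c^{-1}\log n$, formula (9) shows that (11) fails for $N_n=c^{-1}\log n$. Taking $\mu(A)$ small makes $h$, and hence $c$, arbitrarily small. This proves (iii).

Finally, if $T$ is not a K-system, choose $A$ with $h=0$. The function $u$ does not depend on $c$. The claim therefore remains true with $c$ replaced by a positive sequence $c_N$ tending to zero slowly enough. Put
$$N_n=\min\{N:e^{c_NN}\ge n\}.$$
Then $N_n\to\infty$ and $(\log n)/N_n\le c_{N_n}\to0$. In (12), the integer $n=N+q$ satisfies $N_n\le N$, that is, $q\le n-N_n$. Hence (11) fails for this sequence. ∎
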